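# Feature Extraction in Feedforward Neural Networks with Non-Unique Bayes Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For weakly dependent data, local geometric analysis identifies the optimal feature of a neural network layer with a truncated singular value decomposition (SVD). The analysis expands the risk around one Bayes action, but a layer usually has a manifold of them. We show that the SVD is asymptotically optimal on all compact regions if and only if this manifold is connected and the Jacobian of the subsequent network is constant on it. We then find what replaces the SVD in two settings. A balanced classifier with a normalized activation such as softplus computes a gated low-rank approximation. A wide tanh layer with frozen subsequent layers, confined to a radius between $\epsilon^{1/d}$ and $\epsilon^{1/(d+1)}$, computes the best polynomial approximation of degree $d$, where $\epsilon$ is the strength of the dependence. For $k$ features, $n$ outputs, random output weights and $d\ge3$, the width required is asymptotically $n\binom{k+d}{d}/(k+1)$.

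## I. Introduction

Weak dependence between the input and the label is one of the few regimes in which the features of a neural network can be computed explicitly. Shisher, Ornee, and Sun [1] treated this regime for general losses and activations. They fix a Bayes action of the label distribution and study pre-activations within $O(\epsilon)$ of a point that produces it. In that region, training an output layer or a hidden layer is a low-rank matrix approximation problem.

The framework of [1] allows the Bayes action to be non-unique, and this is the typical case. The classification loss in [1] has a ray of Bayes actions, and a hidden layer wider than the output generally has a manifold of them. Moving along this set costs nothing, so weak dependence does not keep the pre-activations of different inputs close together. In this paper, we ask whether a layer can extract better features by sending different inputs near different Bayes actions. Our contributions are as follows:

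- We characterize the layers for which it cannot (Theorem 1). Among normalized increasing activations with infimum zero, only the exponential qualifies. No tanh layer with more active neurons than outputs qualifies (Corollaries 1–2).
- For balanced classification, we find the exact limit of the unrestricted training problem. A non-exponential activation beats the SVD on almost every data set, but by at most one singular mode (Theorem 2).
- For hidden layers, we show that the SVD is the first of a sequence of local limits, one for each polynomial degree (Theorem 3). We give sufficient and necessary widths for each degree, which match asymptotically from degree three on (Theorems 4–5).

### A. Related Work

The SVD description of softmax regression is due to Huang, Xu, Zheng, and Wornell [2] and was developed in [3], [4]. The hidden-layer analysis of [2] imposes the $O(\epsilon)$ region as a constraint. In [1], the region is derived from an approximation hypothesis, Assumption 3 of that paper. Our results are consistent with these conditional statements. They show that the optimum often lies outside that region.

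Non-exponential output activations were proposed in [5], [6] to raise the rank of the log-probability matrix. Theorem 2 gives their exact benefit in risk for balanced, weakly dependent data. Polynomial factor models go back at least to [7]. That local likelihood asymptotics are governed by a tangent cone, which need not be a linear space, is classical [8], [9].

Shallow networks approximate polynomials through their Taylor expansions [10], [11]. Those constructions design the output weights and let them grow, whereas ours are frozen. Higher Taylor terms of wide networks were also exploited in [12]. The memorization results of [13], [14] pair neurons with opposite output weights, at a cost of a factor two in width. Appendix E extends that device to prescribed weight vectors in $\mathbb R^q$, at a cost of a factor $1+1/q$. It also uses the Alexander–Hirschowitz theorem [15], which was applied to polynomial networks in [16].

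## II. Model and Problem

### A. Layer Model

Consider a layer of $m$ neurons that receives a feature $f(x)\in\mathbb R^k$ and forms the pre-activation
$$z(x)=W^{\mathsf T}f(x)+b\in\mathbb R^m. \tag{1}$$
We train $(f,W,b)$. As in [1, Theorem 3], the earlier layers are expressive enough to produce any $f$. Hence (1) says exactly that the points $z(x)$ lie in an affine subspace of dimension $k$.

The activation of the layer and all subsequent layers are fixed. Together they form a $C^\infty$ map $g:\mathbb R^m\to\mathbb R^n$ with Jacobian $J(z)$. The loss for label $y$ is $L(y,g(z))$. Throughout, $1\le k<n\le m$.

### B. Supervised Learning Problem under Weak Dependence

Fix a positive distribution $P_Y$ on a finite set $\mathcal Y$. A *data set* consists of a positive distribution $P_X$ on a finite set $\mathcal X$ and an array $\Delta$ with $\sum_y\Delta_x(y)=0$ and $\sum_xP_X(x)\Delta_x(y)=0$. It defines
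$$P_{Y|X=x}=P_Y+\epsilon\Delta_x ,$$
so the $\chi^2$-mutual information is $O(\epsilon^2)$. All limits are taken as $\epsilon\downarrow0$ with the data set fixed, and $\mathbb E$ averages over $P_X$ unless stated otherwise. The following assumption is in force throughout.

**Assumption 1.** Each $L(y,\cdot)$ is convex and $C^2$ on $\mathbb R^n$. The function $\sum_yP_Y(y)L(y,\cdot)$ has gradient $0$ and Hessian $I$ at the origin. The vectors $\nabla L(y,0)$ span $\mathbb R^n$. The set $\mathcal M=g^{-1}(0)$ is nonempty.

The position of the minimum and the identity Hessian are a choice of coordinates for any nondegenerate minimum. We call $\mathcal M$ the *Bayes set*. It consists of the pre-activations that produce a Bayes action of $P_Y$.

Let $\ell_x^\epsilon(\theta)=\sum_yP_{Y|X=x}(y)L(y,\theta)$. The normalized optimal excess risk is
$$\mathcal E_\epsilon=\inf_{f,W,b}\ \frac1{\epsilon^{2}}\sum_xP_X(x)\Big[\ell^\epsilon_x\big(g(z(x))\big)-\min_\theta\ell_x^\epsilon(\theta)\Big]. \tag{2}$$
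We also use two restricted versions, both at least $\mathcal E_\epsilon$:

- In $\mathcal E_\epsilon[K]$, all $z(x)$ lie in a compact set $K$ whose interior meets $\mathcal M$.
- In $\mathcal E_\epsilon(r)$, there is some $\tilde b\in\mathcal M$ with $\|z(x)-\tilde b\|_\infty\le r$ for all $x$.

The region of [1] corresponds to a fixed $\tilde b$ and $r=O(\epsilon)$.

### C. Problem Reformulation

Define $\beta(x)=-\sum_y\Delta_x(y)\nabla L(y,0)$. Then $\mathbb E\beta=0$. By Assumption 1, every centered map $\beta:\mathcal X\to\mathbb R^n$ comes from some $\Delta$.

**Lemma 1.** *Each of $\mathcal E_\epsilon$, $\mathcal E_\epsilon[K]$ and $\mathcal E_\epsilon(r)$ equals*
$$\inf_z\ \tfrac12\,\mathbb E\big\|\beta-g(z)/\epsilon\big\|^2+o(1), \tag{3}$$
*with the infimum over the corresponding feasible set. It suffices to consider $z$ with $\max_x\|g(z(x))\|\le C\epsilon$, where $C$ does not depend on $\epsilon$.*

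*Proof.* See Appendix A.

Write the SVD of $\beta$ as $\beta(x)=\sum_i\sigma_i\phi_i(x)u_i$, with $\sigma_1\ge\sigma_2\ge\cdots$. The $u_i$ are orthonormal, the $\phi_i$ are centered and orthonormal in $L^2(P_X)$, and missing terms are taken to be zero. The $\epsilon\sigma_i$ play the role of the singular values of the matrix $\tilde{\mathbf B}$ of [1]. Put
$$\hat\beta=\sum_{i\le k}\sigma_i\phi_iu_i,\qquad \rho=\beta-\hat\beta .$$

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$ in $k$ variables. Its dimension is $D=\binom{k+d}{d}$. Define
$$e_d=\inf_{f:\mathcal X\to\mathbb R^k,\ p\in\mathcal P_d^n}\ \tfrac12\,\mathbb E\|\beta-p(f)\|^2 .$$
By the Eckart–Young theorem, $e_1=\frac12\sum_{i>k}\sigma_i^2$, attained at $\hat\beta$. This is the value given by the local analysis of [1].

## III. Main Results: Feature Extraction along the Bayes Set

### A. Optimality of the Low-Rank Approximation

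**Assumption 2.** $J(z)$ has rank $n$ for every $z\in\mathcal M$.

This is the counterpart of the non-vanishing gradient condition in [1]. It makes $\mathcal M$ a closed submanifold of dimension $m-n$.

**Theorem 1.** *Under Assumption 2, exactly one of the following cases occurs.*

*(a) $\mathcal M$ is connected and $J$ is constant on it. Then $\mathcal E_\epsilon[K]\to e_1$ for every $K$ and every data set.*

*(b) $J$ is non-constant on some component of $\mathcal M$. Then there is a $K$ with the following property. For every $P_X$ with $|\mathcal X|\ge k+2$ and almost every $\Delta$, the inequality $\limsup\mathcal E_\epsilon[K]<e_1$ holds for at least one of $\Delta$ and $-\Delta$.*

*(c) $\mathcal M$ is disconnected and $J$ is constant on each component. Then $\mathcal E_\epsilon[K]\to0<e_1$ for some $K$ and some data set.*

*Proof.* See Appendix B.

In case (b), the SVD is suboptimal at the leading order for at least half of all data sets, measured by any symmetric density. The same is then true for the unrestricted problem (2). For these data sets no optimum stays within $O(\epsilon)$ of a fixed $\tilde b$, because $g$ is affine there up to $o(\epsilon)$.

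### B. Analysis of the Output Layer

Let $h:\mathbb R\to(0,\infty)$ be smooth with $h'>0$. The classification loss of [1] is $-\log\big(h(z_y)/\sum_{y'}h(z_{y'})\big)$. To put it in our form, let $m=|\mathcal Y|=n+1$, and identify $\mathbb R^n$ with $\mathbb R^{\mathcal Y}/\mathbb R\mathbf 1$ under the squared norm $\operatorname{Var}_{P_Y}$. Set
$$g(z)=\Big(\log\frac{h(z_y)}{P_Y(y)}\Big)_y,\qquad L(y,\theta)=-\log\frac{P_Y(y)e^{\theta_y}}{\sum_{y'}P_Y(y')e^{\theta_{y'}}}. \tag{4}$$
Then $\beta(x)=\Delta_x/P_Y$. Assumptions 1–2 hold if $\inf h=0$ or if $P_Y$ is uniform. Write $\psi=h'/h$, which is constant exactly when $h$ is an exponential.

**Corollary 1.** *Let $\inf h=0$. If $h$ is an exponential, then $\mathcal E_\epsilon\to e_1$ for every data set. For every other $h$, case (b) of Theorem 1 holds.*

*Proof.* For an exponential, $g$ is affine and surjective, and Lemma 1 applies. In general, $\mathcal M$ is the connected curve $h(z_y)=\alpha P_Y(y)$, $0<\alpha<\sup h/\max P_Y$. For a most probable label $y$, the coordinate $z_y$ takes every real value on this curve. Column $y$ of $J$ is $\psi(z_y)$ times a fixed nonzero vector. So $J$ is constant on $\mathcal M$ only if $\psi$ is constant. ∎

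For balanced classes we can identify the limit. Define the *gated low-rank approximation* error
$$e_\psi=\inf_{f:\mathcal X\to\mathbb R^k,\ U\in\mathbb R^{n\times k},\ c\in\mathbb R^n}\ \tfrac12\,\mathbb E\big\|\beta-\psi(f_1)\,(Uf+c)\big\|^2. \tag{5}$$

**Theorem 2.** *In the model (4), let $P_Y$ be uniform and let $h/h'$ be Lipschitz. Then $\mathcal E_\epsilon\to e_\psi$ for every data set, and*
$$\tfrac12\sum_{i>k+1}\sigma_i^2\ \le\ e_\psi\ \le\ \tfrac12\sum_{i>k}\sigma_i^2. \tag{6}$$
*If $h$ is not an exponential and $|\mathcal X|\ge k+2$, the second inequality is strict for almost every $\Delta$.*

*Proof.* See Appendix C.

The feature $f_1$ is used twice in (5). It enters linearly, and it also selects the Bayes action, which rescales the entire output.

### C. Analysis of Hidden Layers

Consider a tanh layer followed by a layer of $q$ neurons with frozen weights $V\in\mathbb R^{q\times m}$:
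$$g(z)=G(V\tanh z-a). \tag{7}$$
Here $G:\mathbb R^q\to\mathbb R^n$ is smooth, $G(0)=0$, and $G'(0)$ has rank $n$. The vector $a$ is a Bayes pre-activation of the next layer minus the bias of that layer. Every derivative of $g$ is bounded, because the argument of $G$ and the derivatives of tanh are bounded.

**Corollary 2.** *If (7) satisfies Assumption 2 and $J(\tilde b)$ has more than $n$ nonzero columns for some $\tilde b\in\mathcal M$, then case (b) of Theorem 1 holds.*

*Proof.* Suppose $J\equiv T$ on the component of $\tilde b$. That component is then $\tilde b+\ker T$ (see Appendix B). The nonzero columns of $T$ are dependent, so some $v\in\ker T$ has $v_j\ne0$ for a nonzero column $j$. Column $j$ of $J(\tilde b+tv)$ tends to zero as $t\to\infty$, a contradiction. ∎

The gain depends on how closely a $k$-dimensional affine subspace can follow $\mathcal M$. Let $\mathcal T(W,b)\in\mathcal P_d^n$ be the degree-$d$ Taylor polynomial at $0$ of $f\mapsto g(W^{\mathsf T}f+b)$.

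**Definition 1.** The layer has *contact of order $d$* if $\mathcal T$ has a zero at which its derivative is surjective.

Contact of order $d$ implies contact of all lower orders. Under Assumption 2, contact of order one always holds, with $W=0$.

**Theorem 3.** *Let the derivatives of $g$ of order $d+1$ be bounded, and let $r=o(\epsilon^{1/(d+1)})$. Then $\liminf\mathcal E_\epsilon(r)\ge e_d$ for every data set. If, in addition, the layer has contact of order $d$ and $r/\epsilon^{1/d}\to\infty$, then*
$$\mathcal E_\epsilon(r)\to e_d .$$

*Proof.* See Appendix D.

So the SVD value is correct for $\epsilon\ll r\ll\sqrt\epsilon$. At the radii $\epsilon^{1/2},\epsilon^{1/3},\dots$ the limit steps down to $e_2,e_3,\dots$, up to the order of contact. These values do not depend on the frozen weights.

None of the steps is vacuous. We have $e_2<e_1$ for almost every $\Delta$ when $|\mathcal X|\ge k+2$ (Appendix B). For each $d\ge2$, some data set has $e_d=0<e_{d-1}$ (Appendix F). Also, polynomial interpolation gives $e_d=0$ whenever $|\mathcal X|\le D$.

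It remains to find the width at which contact appears. Let $R=R(k,d)$ be the least number of points in $\mathbb R^k$ such that no nonzero member of $\mathcal P_d$ vanishes, together with its gradient, at all of them. The Alexander–Hirschowitz theorem [15] gives
$$R=\lceil D/(k+1)\rceil,$$
with two kinds of exception. For $d=2$, $R=k+1$. For $(k,d)=(2,4),(3,4),(4,3),(4,4)$, $R$ exceeds the formula by one. The theorem concerns general complex points, and it applies here because real points are Zariski dense.

**Theorem 4.** *Consider the layer (7).*

*(a) Let every $q$ columns of $V$ be independent, and let $m\ge(q+1)R$. Then the layer has contact of order $d$ for all $a$ in a nonempty open set.*

*(b) Let $V$ have independent $\mathcal N(0,1/m)$ entries, let $A\ge0$, and suppose that*
$$m\ge(q+1)R+500(1+A)\sqrt{qm}.$$
*With probability at least $1-2e^{-\sqrt{qm}}$, the layer has contact of order $d$ for all $a$ with $\|a\|\le A\sqrt q$.*

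*Proof.* See Appendix E.

The converse holds even without a restriction on the radius. It covers every $g$ definable in the real exponential field. This includes all finite networks built from tanh, sigmoid, softplus, exponentials, logarithms and arithmetic operations.

**Theorem 5.** *Let $g$ be definable in the real exponential field. If $\liminf\mathcal E_\epsilon\le e_d$ for every data set, then*
$$m\ge\frac{n(D-1)}{k+1}.$$

*Proof.* See Appendix F.

Take $q=n$, Gaussian $V$, bounded $A$ and $d\ge3$. By Theorems 3–5, the width needed to reach $e_d$ on all data sets is
$$m=(1+o(1))\,\frac{n}{k+1}\binom{k+d}{d} \tag{8}$$
as $n\to\infty$ and $D/(k+1)\to\infty$. At this width, the $(k+1)m$ trainable parameters of the layer asymptotically equal in number the coefficients of the polynomial map.

### D. Two Examples

*1) Maximum likelihood classification.* Theorem 2 covers softplus, $h(t)=\log(1+e^t)$, for which $0<(h/h')'<1$. It also covers sigsoftmax [5], $h(t)=e^t/(1+e^{-t})$.

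For softplus, the ratio $e_\psi/e_1$ can be arbitrarily small. Take $k=1$ and $n=2$, and evaluate $\psi(f)\,(1,f/\tau)$ at $f=\tau,0,-\tau$. As $\tau\to\infty$, the values tend to $(0,0)$, $(\psi(0),0)$ and $(1,-1)$. Give these three points probabilities $1-2\delta,\delta,\delta$, and center them to obtain $\beta$. Then $e_\psi=O(\delta^2)$, while $e_1$ is of order $\delta$.

*2) Minimum mean-square estimation.* Let $Y\in\mathbb R^n$ have mean $\bar y$ and nonsingular covariance, and let the output layer be linear with weights $V$ and bias $c$. This is (7) with $G$ the identity, $a=\bar y-c$ and $L(y,\theta)=\frac12\|y-\bar y-\theta\|^2$. Here $\epsilon\beta(x)=\mathbb E[Y|X=x]-\bar y$, and (8) applies to Gaussian $V$.

As a small case, take $k=1$, $n=2$ and $m=6$. Since $R(1,3)=2$, Theorem 4(a) gives contact of order three for generic $V$ and an open set of biases $c$. Let $\beta$ be uniform on an equilateral triangle inscribed in the unit circle. Then $\mathcal E_\epsilon(r)\to1/4$ for $\epsilon\ll r\ll\sqrt\epsilon$, and $\mathcal E_\epsilon(r)\to0$ for $r\gg\sqrt\epsilon$.

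## IV. Conclusion

We have characterized when weak dependence reduces the training of a layer to an SVD, and we have found the limits that replace it for balanced classifiers and for wide tanh layers. The results concern optimal values and make no claim about gradient descent. We have not determined the unrestricted limit for unbalanced classes or for hidden layers in general. For $d=2$, a factor of about two remains between the width bounds.

## Appendix A: Proof of Lemma 1

Let $F_x^\epsilon(u)=\epsilon^{-2}[\ell_x^\epsilon(\epsilon u)-\ell_x^\epsilon(0)]$. By Taylor's theorem and Assumption 1,
$$F_x^\epsilon(u)\to\tfrac12\|u\|^2-\langle\beta(x),u\rangle$$
uniformly on compact sets. Given $C_0\ge0$, choose a ball around $0$ on whose boundary the limit exceeds $C_0+1$. Since $F_x^\epsilon$ is convex and vanishes at $0$, it exceeds $C_0$ outside this ball for small $\epsilon$.

Hence $\min F_x^\epsilon\to-\frac12\|\beta(x)\|^2$. Moreover, $F_x^\epsilon-\min F_x^\epsilon$ tends to $\frac12\|u-\beta(x)\|^2$ locally uniformly and has uniformly bounded sublevel sets.

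A constant map $z\equiv\tilde b\in\mathcal M$ is feasible in each problem and has bounded objective in both (2) and (3). All summands are nonnegative. So both infima can be restricted to maps with $g(z(x))/\epsilon$ in a fixed ball. On that ball the two objectives differ by $o(1)$ uniformly. ∎

## Appendix B: Proof of Theorem 1

We begin with two lemmas.

**Lemma 2.** *Fix $P_X$ with $|\mathcal X|\ge k+2$, a nonzero $\kappa\in\mathbb R^n$, and a matrix $\Omega$ that is not a multiple of $I$. For almost every $\Delta$,*
$$\mathbb E\big[\phi_1^2\langle\rho,\kappa\rangle\big]\ne0\quad\text{and}\quad\mathbb E\big[\phi_1\langle\rho,\Omega\hat\beta\rangle\big]\ne0 .$$

*Proof.* The map $\Delta\mapsto\beta$ is a linear surjection, so it suffices to treat a standard Gaussian $\beta$ in the space of centered maps. Such a $\beta$ has $\min(n,|\mathcal X|-1)\ge k+1$ singular values, which have a joint density. The frames $(\phi_i)$ and $(u_i)$ may be taken uniform, and independent of each other and of the singular values.

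Given the frames, the two quantities are the following polynomials in the $\sigma_i$:
$$\sum_{j>k}\sigma_j\,\mathbb E[\phi_1^2\phi_j]\langle u_j,\kappa\rangle,\qquad\sum_{i\le k<j}\sigma_i\sigma_j\,\mathbb E[\phi_1\phi_i\phi_j]\langle u_j,\Omega u_i\rangle .$$
It is enough to show that the coefficients of $\sigma_{k+1}$ and of $\sigma_1\sigma_{k+1}$ are almost surely nonzero.

Almost surely $\phi_1$ takes at least three values, so $\phi_1^2\notin\operatorname{span}\{1,\phi_1\}$. Given $\phi_1$, the function $\phi_{k+1}$ is uniform on the unit sphere of $\{1,\phi_1\}^\perp$. Thus $\mathbb E[\phi_1^2\phi_{k+1}]\ne0$ almost surely. Likewise, $u_1$ is almost surely not an eigenvector of $\Omega$, and $u_{k+1}$ is uniform on the unit sphere of $u_1^\perp$. Thus $\langle u_{k+1},\Omega u_1\rangle\ne0$ almost surely. Finally, $\langle u_{k+1},\kappa\rangle\ne0$ almost surely. ∎

For real $\eta$ we have
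$$\tfrac12\mathbb E\|\beta-\hat\beta-\eta\phi_1^2\kappa\|^2=e_1-\eta\,\mathbb E[\phi_1^2\langle\rho,\kappa\rangle]+O(\eta^2). \tag{9}$$
In particular, Lemma 2 gives $e_2<e_1$ for almost every $\Delta$.

**Lemma 3.** *Let $\psi:\mathbb R\to(0,\infty)$ be smooth, and define $e_\psi$ by (5). Then $e_\psi\le e_1$. If $\psi$ is non-constant and $\mathbb E[\phi_1^2\rho]\ne0$, an error below $e_1$ is achieved with $f_1$ in a bounded interval that depends only on $\psi$.*

*Proof.* Let $\lambda=1/\psi$. A positive affine function on $\mathbb R$ is constant. So if $\psi$ is non-constant we can choose $t_0$ with $\lambda''(t_0)\ne0$. Otherwise choose any $t_0$.

The function $s=(t-t_0)\psi(t)$ has a smooth inverse $t(s)$ near $s=0$. Differentiating $t-t_0=s\lambda(t)$ gives $t'(0)=\lambda$ and $t''(0)=2\lambda\lambda'$, with the right sides evaluated at $t_0$. Hence $\chi(s)=\psi(t(s))$ satisfies
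$$\chi''(0)=\psi''\lambda^2+2\psi'\lambda\lambda'=-\lambda''(t_0).$$

For small $\mu\ne0$, take $f_1=t(\mu\phi_1)$ and $f_i=\phi_i/\psi(f_1)$ for $i\ge2$. The functions $\psi(f_1),\psi(f_1)f_1,\dots,\psi(f_1)f_k$ have the same span as $\chi(\mu\phi_1),\phi_1,\dots,\phi_k$. Therefore $\hat\beta+\chi(\mu\phi_1)v$ is admissible in (5) for every $v\in\mathbb R^n$. Taking $v=0$ gives $e_\psi\le e_1$.

Since $\rho$ is orthogonal to $1$ and $\phi_1$,
$$\mathbb E[\chi(\mu\phi_1)\rho]=-\tfrac12\lambda''(t_0)\,\mu^2\,\mathbb E[\phi_1^2\rho]+o(\mu^2).$$
Under the additional hypotheses, this vector is nonzero for small $\mu$. A small positive multiple of it, used as $v$, gives an error below $e_1$. ∎

We now prove the theorem. Call $\gamma$ *attainable* if $g(z_\epsilon)/\epsilon\to\gamma$ for some feasible $z_\epsilon$. By Lemma 1, the upper limit of the optimal value is then at most $\frac12\mathbb E\|\beta-\gamma\|^2$. Write $T^+$ for a right inverse of $T$.

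If $J\equiv T$ on a component of $\mathcal M$, then $Tz$ is constant on that component. The component is thus an open and closed subset of a translate of $\ker T$, and so equals it.

**Case (a).** Choose $\tilde b\in\mathcal M$ in the interior of $K$. Then $\mathcal M=\tilde b+\ker T$, and $z_\epsilon=\tilde b+\epsilon T^+\hat\beta$ attains $\hat\beta$.

For the converse, let $z\in K$ satisfy $\|g(z)\|\le C\epsilon$. By compactness, its distance $\delta$ from $\mathcal M$ tends to zero uniformly. Expanding at the nearest point of $\mathcal M$ gives $g(z)=T(z-\tilde b)+O(\delta^2)$. Also $\|T(z-\tilde b)\|\ge\sigma_{\min}(T)\delta$. Hence $\delta=O(\epsilon)$. So $g(z(x))/\epsilon$ is within $O(\epsilon)$ of an affine function of $f(x)$, and (3) is at least $e_1-o(1)$.

**Case (b).** Let $J$ be non-constant on the component $\mathcal M_0$.

Suppose first that $\kappa=g''(\tilde b)[v,v]\ne0$ for some $\tilde b\in\mathcal M_0$ and $v\in\ker T$, where $T=J(\tilde b)$. For $\eta>0$, the map
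$$z_\epsilon=\tilde b+\sqrt{2\eta\epsilon}\,\phi_1v+\epsilon T^+\hat\beta$$
is affine in $\phi_1,\dots,\phi_k$, and it attains $\hat\beta+\eta\phi_1^2\kappa$. By Lemma 2, the coefficient of $\eta$ in (9) is nonzero for almost every $\Delta$. It changes sign with $\Delta$. This proves the claim, with $K$ a ball around $\tilde b$.

Otherwise, $g''[v,v]=0$ for all tangent vectors $v$ of $\mathcal M_0$. Every geodesic $\zeta$ of $\mathcal M_0$ then satisfies $J\zeta''=-g''[\zeta',\zeta']=0$. Its acceleration is both tangent and normal, so it vanishes. As $\mathcal M_0$ is closed and connected, it is an affine subspace.

Choose a line $\tilde b+tv$ in $\mathcal M_0$ along which $J$ is non-constant, and let $T=J(\tilde b)$. The kernel of $J$ is constant on $\mathcal M_0$. Hence $J(\tilde b+tv)=\Psi(t)T$, where $\Psi(t)$ is invertible and $\Psi(0)=I$. For any $f,U,c$, the map $z_\epsilon=\tilde b+f_1v+\epsilon T^+(Uf+c)$ attains
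$$\gamma=\Psi(f_1)(Uf+c).$$
There are two possibilities.

- *$\Omega=\Psi'(t_0)\Psi(t_0)^{-1}$ is not a multiple of $I$ for some $t_0$.* For small $\mu\neq0$, take $f_1=t_0+\mu\phi_1$ and $f_i=\phi_i$ for $i\ge2$. Choose $U,c$ so that $Uf+c=\Psi(t_0)^{-1}\hat\beta$. The error is $e_1-\mu\,\mathbb E[\phi_1\langle\rho,\Omega\hat\beta\rangle]+O(\mu^2)$. By Lemma 2, for almost every $\Delta$ it is below $e_1$ for a suitable $\mu$.
- *$\Psi'\Psi^{-1}$ is always a multiple of $I$.* Then $\Psi=\psi I$ for a positive non-constant $\psi$, and Lemmas 2–3 give an error below $e_1$ for almost every $\Delta$.

In both, $f_1$ stays in a fixed bounded interval, so one compact $K$ serves for all data sets.

**Case (c).** Take $z_0$ and $z_1$ in different components, with Jacobians $T_0$ and $T_1$. Since $z_1\notin z_0+\ker T_0$, the vector $v=T_0(z_1-z_0)$ is nonzero.

Let $P_X$ be uniform on $\{1,\dots,k+2\}$. As $n\ge k+1$, we can choose centered, affinely independent points $\beta(x)$ with $\beta(2)-\beta(1)=v$. Then $e_1>0$. Define
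$$\begin{aligned}z_\epsilon(x)&=z_0+\epsilon T_0^+\beta(x)\quad(x\ne2,3),\\ z_\epsilon(3)&=z_1+\epsilon T_1^+\beta(3),\\ z_\epsilon(2)&=(1-\epsilon)z_\epsilon(1)+\epsilon z_\epsilon(3).\end{aligned}$$
These $k+2$ points are bounded and affinely dependent, so they have the form (1). Since $z_\epsilon(2)=z_0+\epsilon(T_0^+\beta(1)+z_1-z_0)+O(\epsilon^2)$, they attain $\beta$. ∎

## Appendix C: Proof of Theorem 2

Represent the columns of $U$ and the vector $c$ by vectors in $\mathbb R^{\mathcal Y}$. Since $P_Y$ is uniform, $z_\epsilon=f_1\mathbf 1+\epsilon(Uf+c)$ attains $\psi(f_1)(Uf+c)$. Thus $\limsup\mathcal E_\epsilon\le e_\psi$.

For the converse, let $\|g(z)\|\le C\epsilon$ and $\varphi=\log h$. Then $\varphi$ varies by $O(\epsilon)$ on the interval $[\min_yz_y,\max_yz_y]$. If $\Lambda$ is the Lipschitz constant of $1/\psi$, then
$$|(\log\psi)'|=|(1/\psi)'|\,\psi\le\Lambda\varphi'.$$
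So $\psi$ varies by a factor $1+O(\epsilon)$ on this interval, wherever the interval lies. With $t$ the first coordinate of $z$, we obtain $\varphi(z_y)-\varphi(t)=\psi(t)(z_y-t)(1+O(\epsilon))$. Consequently, uniformly in $z$ and modulo $\mathbf 1$,
$$g(z)/\epsilon=\psi(t)\,(z-t\mathbf 1)/\epsilon+O(\epsilon). \tag{10}$$

For $z$ of the form (1), both $t$ and $(z-t\mathbf 1)/\epsilon$ are affine in $f$. If the linear part of $t$ is nonzero, an affine change of features makes $t=f_1$. The main term of (10) is then admissible in (5). If the linear part is zero, the main term is affine in $f$, and its error is at least $e_1\ge e_\psi$. Lemma 1 now gives $\liminf\mathcal E_\epsilon\ge e_\psi$.

Every candidate in (5) takes values in a linear space of dimension at most $k+1$. This gives the first inequality of (6). The second inequality and its strictness follow from Lemmas 2–3. ∎

## Appendix D: Proof of Theorem 3

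Let $z$ be feasible for $\mathcal E_\epsilon(r)$ with center $\tilde b$, and let $Q$ be the degree-$d$ Taylor polynomial of $g$ at $\tilde b$. Uniformly in $z$ and $\tilde b$,
$$g(z(x))=Q(z(x))+O(r^{d+1})=Q(z(x))+o(\epsilon).$$
Since $Q(z(x))/\epsilon$ is a polynomial of degree at most $d$ in $f(x)$, Lemma 1 gives the lower bound.

For the upper bound, fix $f$ and $p\in\mathcal P_d^n$, and let $(W_0,b_0)$ be as in Definition 1. Put $\delta=c_0r$. Choose the constant $c_0>0$ so small that $\|\delta W^{\mathsf T}f(x)\|_\infty\le r/2$ for all $x$ and all $W$ near $W_0$.

The coefficients of $\epsilon\,p(\cdot/\delta)$ are $O(\epsilon/\delta^d)=o(1)$. By the implicit function theorem, there are $(W,b)\to(W_0,b_0)$ with
$$\mathcal T(W,b)=\epsilon\,p(\cdot/\delta).$$
For $z(x)=\delta W^{\mathsf T}f(x)+b$, it follows that
$$g(z(x))=\epsilon\,p(f(x))+O(\delta^{d+1})=\epsilon\,p(f(x))+o(\epsilon).$$

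It remains to check feasibility. The constant term of $\mathcal T$ is $g(b)$. Hence $J(b_0)$ is surjective and $g(b)=\epsilon p(0)$. So $b$ lies within $O(\epsilon)=o(r)$ of a point of $\mathcal M$, and $z$ is feasible for small $\epsilon$. Lemma 1 and the infimum over $(f,p)$ give $\limsup\mathcal E_\epsilon(r)\le e_d$. ∎

## Appendix E: Proof of Theorem 4

Write $[\,\cdot\,]_d$ for the degree-$d$ Taylor polynomial in $f$ at $0$, and let
$$\mathcal T_0(W,b)=[V\tanh(W^{\mathsf T}f+b)]_d\in\mathcal P_d^q .$$
The map $p\mapsto[G\circ p]_d$ sends $0$ to $0$, and its derivative there is the surjection $p\mapsto G'(0)p$. It therefore suffices to find a point where $\mathcal T_0$ equals the constant $a$ and has surjective derivative.

**Step 1: Cancelling groups.** Form $R$ disjoint groups of $q+1$ neurons, and call the other $m'=m-(q+1)R$ neurons *spare*. In each group, the columns of $V$ satisfy a relation $\sum_j\alpha_jV_j=0$. All $\alpha_j$ are nonzero, because every $q$ columns are independent. Let $s_j=\operatorname{sign}\alpha_j$.

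For $\eta>0$, parametrize a grouped neuron by $\mu_j>0$ and $\omega_j\in\mathbb R^k$ through
$$z_j=\tfrac{s_j}2\big(\log(\eta\mu_j)+\omega_j\cdot f\big).$$
Then
$$\tanh z_j=-s_j+2\eta s_j\,\frac{\mu_je^{\omega_j\cdot f}}{1+\eta\mu_je^{\omega_j\cdot f}} .$$
Give the spare neurons zero weights. We obtain
$$\mathcal T_0=\sum_{\rm spare}V_j\tanh b_j-\sum_{\rm grouped}s_jV_j+2\eta F_\eta(\mu,\omega), \tag{11}$$
where
$$F_\eta(\mu,\omega)=\sum_{\rm grouped}s_jV_j\Big[\frac{\mu_je^{\omega_j\cdot f}}{1+\eta\mu_je^{\omega_j\cdot f}}\Big]_d .$$
The map $F$ is smooth in $(\eta,\mu,\omega)$, including at $\eta=0$.

Let $\nu_1,\dots,\nu_R$ be points as in the definition of $R$. For neuron $j$ of group $l$, set $\mu_j=|\alpha_j|$ and $\omega_j=\nu_l$. Each group then cancels, so $F_0=0$ at this point.

**Step 2: Surjectivity.** The columns of each group span $\mathbb R^q$. The image of the derivative of $F_0$ at the chosen point is therefore $\mathbb R^q\otimes\mathcal H$, where
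$$\mathcal H=\operatorname{span}\big\{[e^{\nu_l\cdot f}]_d,\ [f_ie^{\nu_l\cdot f}]_d:\ l\le R,\ i\le k\big\}.$$
Every linear functional on $\mathcal P_d$ has the form $p\mapsto(\pi(\partial)p)(0)$ for some $\pi\in\mathcal P_d$. Its values on these generators are $\pi(\nu_l)$ and $\partial_i\pi(\nu_l)$. By the choice of the $\nu_l$, they all vanish only if $\pi=0$. Thus $\mathcal H=\mathcal P_d$.

By the implicit function theorem, $F_\eta$ has a zero with surjective derivative for some small $\eta>0$. By (11), the layer has contact of order $d$ whenever the spare biases can be chosen so that
$$\sum_{\rm spare}V_j\tanh b_j=a+\sum_{\rm grouped}s_jV_j. \tag{12}$$
This holds for $a=-\sum s_jV_j$ with zero spare biases. A submersion takes all nearby values at nearby regular points, which proves (a).

**Step 3: Gaussian weights.** Almost surely every $q$ columns are independent. Multiply (12) by $\sqrt m$, so that the columns are standard Gaussian and $\|a\|\le A\sqrt{qm}$. In this step $\mathbb E$ averages over $V$. We use the standard Gaussian norm, concentration, symmetrization and contraction inequalities [17].

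Let $V^{(l)}$ be the $q\times(q+1)$ block of group $l$, and put $S^2=\sum_l\|V^{(l)}\|_{\rm op}^2$. The signs of an entire group may be reversed. Averaging over these reversals shows that some choice satisfies
$$\Big\|\sum_{\rm grouped}s_jV_j\Big\|^2\le\sum_l\Big\|\sum_{j\in\text{group }l}s_jV_j\Big\|^2\le(q+1)S^2 .$$
Each $\|V^{(l)}\|_{\rm op}$ has mean at most $2\sqrt{q+1}$ and variance at most one. Hence $\mathbb ES\le\sqrt{5m}$. Since $S$ is 1-Lipschitz, $S\le4\sqrt m$ with probability at least $1-e^{-m}$. On this event, the right side of (12) has norm at most $(A+6)\sqrt{qm}$.

The left side of (12) ranges over the interior of the convex body $\sum_{\rm spare}[-1,1]V_j$. The inradius of this body is
$$H=\min_{\|\theta\|=1}\sum_{\rm spare}|\langle V_j,\theta\rangle| .$$
By symmetrization and contraction, and because $m'\ge500q$,
$$\mathbb EH\ge\sqrt{2/\pi}\,m'-2\sqrt{qm'}\ge0.7m'.$$
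Since $H$ is $\sqrt{m'}$-Lipschitz, $H>m'/2$ with probability at least $1-e^{-m'/50}$.

Finally, $m'/2>(A+6)\sqrt{qm}$. On the intersection of the two events, (12) is therefore solvable for all admissible $a$. Each event fails with probability at most $e^{-\sqrt{qm}}$, which proves (b). ∎

## Appendix F: Proof of Theorem 5

The real exponential field is o-minimal [18]. In such a structure, definable maps do not increase dimension, and $\dim(\overline{\mathcal S}\setminus\mathcal S)<\dim\mathcal S$ for every nonempty definable set $\mathcal S$ [19, Ch. 4].

Let $P_X$ be uniform on $N$ points, with $N$ chosen below. Let $\mathcal C_d$ be the semialgebraic set of centered tuples $(p(f(x)))_x$ with $p\in\mathcal P_d^n$. We bound its dimension in both directions.

**Upper bound.** The $k$-dimensional affine subspaces of $\mathbb R^m$ form a family of dimension $(k+1)(m-k)$. So the set $\mathcal Z$ of tuples (1) has dimension at most $Nk+(k+1)(m-k)$. The definable set
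$$\mathcal S=\big\{(\epsilon,\,g(z)/\epsilon):\ \epsilon>0,\ z\in\mathcal Z\big\}$$
has dimension at most $\dim\mathcal Z+1$.

Every $\beta\in\mathcal C_d$ comes from a data set with $e_d=0$. By the hypothesis and Lemma 1, $(0,\beta)\in\overline{\mathcal S}\setminus\mathcal S$. Hence
$$\dim\mathcal C_d\le Nk+(k+1)(m-k). \tag{13}$$

**Lower bound.** Let
$$p^0(f)=(f_1^d,\dots,f_k^d,\ f_1+\dots+f_k,\ 0,\dots,0).$$
Its derivative is injective on the set $O$ of points with no zero coordinate. Let $\mathcal Q$ be the space of $p\in\mathcal P_d^n$ such that $p(f)$ lies in the image of $(p^0)'(f)$ for every $f\in O$.

For $p\in\mathcal Q$, write $p=(p^0)'\xi$. Then
$$\xi_i=\frac{p_i}{d\,f_i^{d-1}},\qquad \sum_{i}\xi_i=p_{k+1}.$$
By the first identity, $\xi_i$ is a Laurent polynomial whose only possible negative powers are those of $f_i$. The second identity excludes these as well. So each $\xi_i$ is a polynomial, of degree at most one. Therefore $\dim\mathcal Q\le k(k+1)$.

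Since $\mathcal P_d^n$ is finite-dimensional, the conditions at finitely many points $f(1),\dots,f(N)\in O$ already define $\mathcal Q$. This fixes $N$. Consider the map $(p,f)\mapsto(p(f(x)))_x$ at $p^0$ and these points. If $(\dot p,\dot f)$ is in the kernel of its derivative, then $\dot p\in\mathcal Q$, and $\dot p$ determines $\dot f$. The derivative thus has rank at least $nD+Nk-k(k+1)$. Centering lowers the rank by at most $n$, so
$$\dim\mathcal C_d\ge Nk+n(D-1)-k(k+1). \tag{14}$$
Combining (13) and (14) gives $(k+1)m\ge n(D-1)$. ∎

The bound (14) also shows that every step in Theorem 3 occurs. Let $d\ge2$ and $D'=\dim\mathcal P_{d-1}$. In $\mathcal C_{d-1}$ we may take $f(1)=0$, and centering determines the constant term. Hence $\dim\overline{\mathcal C_{d-1}}\le(N-1)k+n(D'-1)$. This is smaller than the right side of (14), because $n(D-D')\ge nk>k^2$. Any $\beta\in\mathcal C_d\setminus\overline{\mathcal C_{d-1}}$ has $e_d=0<e_{d-1}$.
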